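\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Memory capacity of Hopfield networks with hidden neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hopfield network with $N$ neurons has about $N^2$ synapses. Yet the standard ways to store general patterns with pairwise synapses, including the dense associative memory of Krotov and Hopfield, hold only $O(N)$ patterns. We prove that with hidden neurons the capacity is $N^2/r$ up to logarithmic factors, where $r$ is the number of adversarial errors to be corrected. The $K$ patterns may be arbitrary as long as their distances are at least of order $r \log K$. They are stored by a one-shot additive rule and recalled in $O(\log\log r)$ sweeps. For polynomially many random patterns, the same capacity is attained in logarithmic time at nearly the largest possible radius. The matching lower bound allows arbitrary real weights. The construction builds on the sparse enrichment that Vershynin introduced for feedforward networks.
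\end{abstract}

\maketitle

\section{Introduction}

An associative memory is shown a damaged copy of something it has seen, and it restores the original. How many items can a network of $N$ neurons remember in this way? Is the limit set by the number of neurons, or by the much larger number of synapses? For feedforward threshold networks that only have to label undamaged inputs, Vershynin \cite{V} showed that it is the synapses that count. This paper uses his idea to answer the question for associative memory.

\subsection{Hopfield networks}

A \emph{Hopfield network} \cite{Hop} consists of $N$ neurons with states $s_i \in \{0,1\}$, a symmetric matrix of weights $(W_{ij})$ with zero diagonal, and thresholds $\theta_i$. To \emph{update} neuron $i$ is to set $s_i=1$ if its \emph{excess}
$$
\sum_j W_{ij}s_j-\theta_i
$$
is positive, and $s_i=0$ otherwise. No update increases the energy $-\frac12 s^\tran W s+\theta^\tran s$. A \emph{sweep} updates the neurons one at a time, each once, in an arbitrary order that may change from sweep to sweep.

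The first $n$ neurons are \emph{visible} and the others are \emph{hidden}. To run the network on $x \in \{0,1\}^n$, we write $x$ on the visible neurons and set the hidden ones to zero. During the first sweep the visible neurons are held fixed. From then on all neurons are updated.

\subsection{Memory capacity}

Consider patterns $\xi_1,\ldots,\xi_K \in \{0,1\}^n$ and an integer radius $r$. A \emph{cue} of $\xi_k$ is a point $x$ with $\dist(x,\xi_k) \le r$ in the Hamming distance. We say that a network \emph{stores the patterns with radius $r$ in time $T$} if for each $k$ it has a fixed point with visible part $\xi_k$, and this fixed point is reached within $T$ sweeps from every cue of $\xi_k$ and for all orders of updates. Throughout, $K \ge 3$ and $1 \le r \le n$.

The patterns are prescribed to us, the errors are chosen by an adversary, and recall has to be exact. The capacity problem is to find the smallest $N$ for which this can be done. In particular, can $N$ be much smaller than $K$?

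\subsection{The history of the problem}

Without hidden neurons it cannot. Hebb's rule stores order $n/\log n$ random patterns \cite{MPRV}, with a radius proportional to $n$ \cite{KP}, and no choice of weights accommodates more than $n$ arbitrary patterns \cite{AS}. Hidden neurons were brought in during the 1980s, notably by Kanerva \cite{Kan} and by Baum, Moody and Wilczek \cite{BMW}. The simplest such design dedicates one hidden neuron to each pattern. It handles general patterns, with $N=n+K$.

A different remedy is to let $p$ neurons interact at once. This raises the capacity for random patterns to $n^{p-1}$ up to logarithms \cite{BV,New,KH16}, and exponential interactions give exponential capacity \cite{Dem}. These \emph{dense associative memories} are closely related to attention \cite{Ram}, but their interactions are not pairwise.

Krotov and Hopfield \cite{KH21} asked whether a large capacity is compatible with pairwise synapses, and called this the large associative memory problem. Their solution stores far more than $n$ patterns, but it again spends a hidden neuron on each. So its capacity stays below the total number of neurons. Later work has sought to remove this limit. Distributed memories based on a fixed scaffold \cite{SCF} or on random features \cite{Hoo} can be loaded beyond it, at the price of approximate recall. Other networks have exponentially many attractors \cite{HT,CF,KKL}, but these form structured families and cannot be prescribed freely. To our knowledge, the capacity for exact recall of prescribed patterns has not been determined.

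The feedforward analogue is well understood. Baum \cite{Baum} asked whether about $\sqrt K$ threshold neurons can memorize the labels of $K$ points. Vershynin \cite{V} proved that they can, up to logarithms, if the points are separated, and Rajput et al.\ \cite{RSPK} weakened the separation. One could apply such results by regarding every cue as a data point, but the number of cues is exponential in $r$.

\subsection{Main result}

We show that a pattern costs about $r$ synapses, however the patterns are correlated.

\begin{theorem}\label{thm: main}
Suppose that the patterns $\xi_1,\ldots,\xi_K \in \{0,1\}^n$ satisfy
\begin{equation}\label{eq: separation}
\dist(\xi_k,\xi_l) \ge C r\log K \quad \text{for all } k \ne l.
\end{equation}
Then a Hopfield network with
\begin{equation}\label{eq: N}
N \le C\big(n+\sqrt{rK}\big)\log^3(nK)
\end{equation}
neurons stores them with radius $r$ in time $C\log\log(4r)$. If $\sqrt{rK}$ is replaced by $\sqrt{nK}$ in \eqref{eq: N}, the time can be reduced to $C$. Here $C$ is an absolute constant.
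\end{theorem}

The weights and thresholds are integers bounded by $(NK)^C$. They come from a one-shot rule of Hebbian type. We first draw a random network that does not depend on the patterns. Storing $\xi_k$ then adds to its parameters a term that depends only on this draw, on $k$ and on $\xi_k$. For any patterns that satisfy \eqref{eq: separation}, the rule succeeds with probability at least $3/4$.

No other rule can do substantially better, even for random patterns.

\begin{theorem}[Lower bound]\label{thm: lower}
Let $\xi_1,\ldots,\xi_K$ be independent and uniform on $\{0,1\}^n$. Fix a graph with $E$ edges on $N$ neurons. The probability that some Hopfield network with real weights supported on this graph stores the patterns with radius $r$ in time $T$ is at most
$$
(K+1)^{T(2E+N)}\, 2^{-rK}.
$$
If the weights and thresholds must be integers of magnitude at most $M$, the probability is at most $(2M+1)^{E+N}2^{-rK}$, with no restriction on time.
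\end{theorem}

Since $2E+N \le N^2$, one needs $N \gtrsim n+\sqrt{rK/(T\log K)}$. Random patterns satisfy \eqref{eq: separation} with high probability once $n$ exceeds a large multiple of $r\log K$. Hence \eqref{eq: N} is optimal up to logarithmic factors, both among networks with polylogarithmic recall time and among networks with polynomially bounded integer weights. Apart from such factors, \emph{the capacity is $N^2/r$}.

Theorem~\ref{thm: lower} also explains the limit of one pattern per neuron. If hidden neurons are not connected to each other, as in the architecture of \cite{KH21}, then $E \le nN$. For $r \asymp n$ this forces $N \gtrsim K/(T\log K)$.

\subsection{How large can the radius be?}

The patterns must be more than $2r$ apart, and \eqref{eq: separation} asks for a factor of $\log K$ on top of that. This factor can be traded for a small power of $K$. For nearly orthogonal patterns it can be removed.

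\begin{theorem}[Large radius]\label{thm: large}
In each of the following two cases, a Hopfield network with
$$
N \le C\,Q\,\big(n+\sqrt{rK}\big)\log^4(nK)
$$
neurons stores $\xi_1,\ldots,\xi_K$ with radius $r$ in time $C\log(nK)$.
\begin{enumerate}[\upshape(a)]
\item All distances between the patterns are at least $\Delta \ge 4r$. Here $Q=K^{12r/\Delta}$ and $C$ is an absolute constant.
\item We have $r \le (\frac14-\e)n$ and $|1-2\dist(\xi_k,\xi_l)/n| \le \mu$ for all $k\ne l$, where $0<\mu \le \min(\e,\frac1{256})$. Here $Q=K^{17/\log(1/\mu)}$ and $C$ depends only on $\e$.
\end{enumerate}
\end{theorem}

Random patterns satisfy the bound in (b) with $\mu=\sqrt{6\log K/n}$ with probability at least $1-1/K$, by Hoeffding's inequality. As $n \to \infty$, this gives $Q=O(1)$ if $K$ is polynomial in $n$, and $Q=K^{o(1)}$ if $K=e^{o(n)}$. The constant $\frac14$ cannot be increased, since random patterns are about $n/2$ apart.

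For example, take the $n^{p-1}$ random patterns of a dense associative memory of order $p$. The pairwise realization in \cite{KH21} has $n^{p-1}$ hidden neurons. By Theorems~\ref{thm: lower} and~\ref{thm: large}, the right number is $n^{p/2}$ up to logarithms.

\subsection{Related notions of capacity}

Nearly quadratic capacity has long been known for random patterns with only about $\log N$ ones \cite{WBL}. The patterns in Theorem~\ref{thm: main} need be neither sparse nor random.

Robust memorization by feedforward ReLU networks has been studied in terms of the number of parameters; see \cite{KMY} and the references there. In that problem the perturbations are real vectors and the output is a class label.

Symmetric networks are also known to simulate general recurrent ones \cite{SO}. One could therefore save neurons by scanning the patterns piece by piece, but recall would then take a number of sweeps polynomial in $K$.

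\section{The method}

This section is an informal outline. We build a feedforward threshold circuit that maps every cue to its pattern, and then we turn the circuit into a Hopfield network. The main task is to find the index $k$ from a cue $x$. We do this one binary digit at a time, so let $y_k \in \{-1,1\}$ encode a digit of $k$.

\subsection{Enrichment}

The key idea of \cite{V} is that a sparse random code, chosen without looking at the data, turns separated points into $1/\sqrt d$-orthogonal vectors in $\R^d$. A neuron whose weights are a randomly signed sum of such vectors can then serve a whole batch of about $d$ points.

We use a Boolean form of this enrichment. Read a random fraction $c/r$ of the coordinates of $x$, and hash the result to a signed basis vector $\phi(x) \in \{\pm e_1,\ldots,\pm e_d\}$. The sample usually misses all $r$ errors, yet it tells the patterns apart. This map combines bit sampling \cite{IM} with the hashing used in CountSketch \cite{CCF}. An adversary can spoil any one copy of it, so we concatenate $t \approx r$ independent copies into a sparse unit vector $u(x) \in \R^{td}$.

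\subsection{Perception}

If each copy had its own table of $K$ labels, we would need $r\sqrt K$ neurons. To reach $\sqrt{rK}$, the copies must share their synapses. Take $t$ further copies $\psi_1,\ldots,\psi_t$ and form the Hebbian matrices
\begin{equation}\label{eq: Hebb}
J_j:=\sum_{l=1}^K y_l\,\psi_j(\xi_l)\,u(\xi_l)^\tran, \qquad j=1,\ldots,t.
\end{equation}
Each row of $J_j$ is a randomly signed sum over a batch of patterns, as in \cite{V}. Here the cue itself selects the row and its sign, through the \emph{vote}
\begin{equation}\label{eq: vote}
Z_j(x):=\psi_j(x)^\tran J_j\,u(x).
\end{equation}
Since $u(x)$ has $td$ coordinates and the matrices have $td$ rows in all, the $t$ votes cost $O(td)$ neurons together.

The analysis has to depart from \cite{V}, because the adversary can make an individual overlap $\ip{u(x)}{u(\xi_l)}$ atypically large. However, the sum of the squared overlaps is at most the norm of the Gram matrix of the vectors $u(\xi_l)$, whatever $x$ is. This is enough to make each vote correct with probability $3/4$ when $d \approx \sqrt{K/t}$. Given $u$, the votes are independent. So their majority is correct for all cues at once, and the cost is $td \approx \sqrt{rK}$.

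\subsection{Correction and assembly}

A table of the patterns themselves would take $\sqrt{nK}$ neurons. We store only about $r$ linear measurements of each pattern, which suffice to repair a cue. Finally, we make the weights symmetric by replacing each gate with two neurons that inhibit each other.

\subsection{Further observations and questions}

Our networks are designed for optimal size, and we make no claim that they are biologically realistic. The hidden neurons must be reset before each recall, and there are fixed points other than the stored ones. Can the same capacity be attained from an arbitrary hidden state?

Two quantitative questions also remain. We do not know whether the factor $K^{12r/\Delta}$ in Theorem~\ref{thm: large}(a) can be removed. And Theorem~\ref{thm: lower} does not exclude smaller networks that have both exponentially large weights and slow recall.

\subsection{The rest of the paper}

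Sections~\ref{s: enrichment} and~\ref{s: perception} treat enrichment and perception. Section~\ref{s: correction} recovers a pattern from its index and a cue. Section~\ref{s: assembly} proves Theorems~\ref{thm: main} and~\ref{thm: large}, and Section~\ref{s: lower} proves Theorem~\ref{thm: lower}.

Logarithms are natural unless a base is shown, $\|\cdot\|$ is the operator norm, and $\lesssim$ hides an absolute constant. The number of points in a Hamming ball of radius $r$ is denoted $V_r$, so $2^r \le V_r \le (n+1)^r$.

A \emph{circuit} consists of $\{0,1\}$-valued nodes arranged in levels. The inputs form level $0$. Every other node $g$ is a \emph{gate} with value $\one\{\sum_f w_{gf}f>\tau_g\}$, where $f$ runs over all nodes of lower levels and $w_{gf},\tau_g$ are integers. The \emph{depth} is the highest level. A conjunction or a disjunction of nodes and their negations takes one gate.

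\section{Enrichment}\label{s: enrichment}

Fix the patterns and the radius. We first list what perception will need from the code.

\begin{definition}\label{def: enriching}
Let $\alpha \in (0,1]$. A random map $\phi$ from $\{0,1\}^n$ to the unit sphere of $\R^d$ is \emph{$\alpha$-enriching} if for every $k$ and every cue $x$ of $\xi_k$, the overlaps $X_l:=\ip{\phi(x)}{\phi(\xi_l)}$ satisfy
\begin{gather}
\E X_k \ge \alpha, \qquad \sum_{l\ne k}|\E X_l| \le \tfrac14\E X_k, \label{eq: E1}\\
\Var\Big(\sum_{l=1}^K c_lX_l\Big) \le \frac{4\|c\|_2^2}{d}+\frac{(c_k\E X_k)^2}{100} \quad \text{for all } c \in \R^K, \label{eq: E2}\\
\sum_{l\ne k}\E X_l^2 \le \frac Kd+1. \label{eq: E3}
\end{gather}
\end{definition}

Condition \eqref{eq: E3} is $1/\sqrt d$-orthogonality in mean square. Let $G$ be the $K\times K$ matrix with entries $\E\ip{\phi(\xi_k)}{\phi(\xi_l)}$. It has unit diagonal, so \eqref{eq: E1} for $x=\xi_k$ and Gershgorin's theorem give
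\begin{equation}\label{eq: G}
\|G\| \le 2.
\end{equation}

\subsection{Sparse enrichment}

Let $d$ be a power of two. Choose a set $I$ that contains each coordinate independently with probability $1/(1000r)$. Given $I$, choose independent uniformly random linear maps $h:\mathbb F_2^I \to \mathbb F_2^{\log_2 d}$ and $\sigma:\mathbb F_2^I\to\mathbb F_2$. Index the standard basis of $\R^d$ by $\mathbb F_2^{\log_2 d}$, and set
\begin{equation}\label{eq: sparse}
\phi(x):=(-1)^{\sigma(x_I)}\,e_{h(x_I)}.
\end{equation}

\begin{proposition}[Sparse enrichment]\label{prop: sparse}
Let $d \ge 8$. If all distances between the patterns are at least $r+1000\,r\log(Kd)$, then the map \eqref{eq: sparse} is $\frac12$-enriching.
\end{proposition}

\begin{proof}
\emph{Step 1. Means.} Condition on $I$. Two points that agree on $I$ have overlap $1$. For two points that differ on $I$, the values of $h$ coincide with probability $1/d$, and the product of the two signs is uniform and independent of $h$. So the expected overlap of any two points is the probability that they agree on $I$.

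A cue $x$ agrees with its pattern $\xi_k$ on $I$ with probability at least $0.999$. Every other pair among $x,\xi_1,\ldots,\xi_K$ is at distance at least $1000\,r\log(Kd)$, and so agrees on $I$ with probability at most $\eta:=1/(Kd)$. Thus $\E X_k \ge 0.999$ and $\sum_{l\ne k}|\E X_l| \le 1/d$. This proves \eqref{eq: E1}.

\smallskip\noindent
\emph{Step 2. Second moments.} For $l\ne k$ we have $\E X_l^2 \le 1/d+\eta$, which proves \eqref{eq: E3}. If $l,l',k$ are distinct, then $X_lX_{l'}$ equals the product of the signs of $\xi_l$ and $\xi_{l'}$ times an indicator determined by $I$ and $h$. Its conditional mean is zero unless $\xi_l$ and $\xi_{l'}$ agree on $I$. Hence $|\E X_lX_{l'}| \le \eta$, and
$$
\E\Big(\sum_{l\ne k}c_lX_l\Big)^2 \le \Big(\frac1d+K\eta\Big)\|c\|_2^2=\frac{2\|c\|_2^2}{d}.
$$
Also $\Var X_k \le \E(1-X_k)^2 \le 0.004$. The inequality $\Var(A+B) \le 2\Var A+2\Var B$ now bounds the variance in \eqref{eq: E2} by $4\|c\|_2^2/d+0.008\,c_k^2$. This suffices, since $\E X_k \ge 0.999$.
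\end{proof}

\subsection{Dense enrichment}

For Theorem~\ref{thm: large} we use a code that tolerates more errors and takes longer to read. For a set $I$ of coordinates, let $\chi_I(x):=(-1)^{\sum_{i\in I}x_i}$. Given independent, identically distributed random sets $I_1,\ldots,I_d$, define
\begin{equation}\label{eq: dense}
\phi(x):=d^{-1/2}\big(\chi_{I_1}(x),\ldots,\chi_{I_d}(x)\big).
\end{equation}
Random parities were used for nearest neighbor search in \cite{KOR}, and random features for associative memory in \cite{Hoo}. In case (b) below, the expected overlap is the polynomial kernel of dense associative memory.

\begin{proposition}[Dense enrichment]\label{prop: dense}
In each case of Theorem~\ref{thm: large}, there is a distribution of the sets for which the map \eqref{eq: dense} is $\alpha$-enriching for every $d$, with $\alpha^{-6} \le CQ$. The distribution depends on the patterns only through the parameters in that theorem.
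\end{proposition}

\begin{proof}
\emph{Step 1. Reduction to means.} It is enough to check \eqref{eq: E1}. Indeed, $\sum_l c_lX_l$ is an average of $d$ independent copies of $\chi_I(x)\sum_l c_l\chi_I(\xi_l)$. The second moment of this variable is $c^\tran Gc \le 2\|c\|_2^2$ by \eqref{eq: G}, which gives \eqref{eq: E2}. Likewise $\E X_l^2 \le 1/d+(\E X_l)^2$, which gives \eqref{eq: E3}.

\smallskip\noindent
\emph{Step 2. Case (a).} Put $\rho:=(4K)^{-1/(\Delta-2r)}$, and let $I$ contain each coordinate independently with probability $(1-\rho)/2$. Then $\E X_l=\rho^{\dist(x,\xi_l)}$. With $\alpha:=\rho^r$ we get
$$
\E X_k \ge \alpha, \qquad \sum_{l\ne k}\E X_l \le K\rho^{\Delta-r}=\frac\alpha4.
$$
Since $\Delta \ge 4r$, we have $\alpha^{-6} \le (4K)^{12r/\Delta} \le 64Q$.

\smallskip\noindent
\emph{Step 3. Case (b).} Put
$$
q:=\Big\lceil 2+\frac3\e+\frac{4\log(8K)}{\log(1/\mu)}\Big\rceil, \qquad \alpha:=2^{-q}.
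$$
Since $24\log2<17$, we have $\alpha^{-6} \le CQ$. Draw $q$ coordinates uniformly with replacement, and let $I$ consist of those drawn an odd number of times. Then $\E X_l=m_l^q$, where $m_l:=1-2\dist(x,\xi_l)/n$. We have $m_k \ge \frac12$, and $|m_l| \le \mu+2r/n \le \frac12-\e$ for $l\ne k$.

Identify points of the cube with unit vectors whose entries are $\pm n^{-1/2}$. Then $m_l$ is the inner product of $x$ and $\xi_l$. The Gram matrix of any $s:=\lfloor1/\mu\rfloor$ or fewer patterns has norm at most $2$. So the $s$ largest of the numbers $m_l^2$, $l \ne k$, sum to at most $2$, and each of the remaining ones is at most $2/s \le 4\mu$. Using $16\mu \le \sqrt\mu$, we obtain
$$
\sum_{l\ne k}|m_l|^q \le 2\big(\tfrac12-\e\big)^{q-2}+K(4\mu)^{q/2}
\le 2^{-q}\big(8e^{-6}+K\mu^{q/4}\big) \le \frac\alpha4.
$$
As $\E X_k \ge \alpha$, this proves \eqref{eq: E1}.
\end{proof}

\section{Perception}\label{s: perception}

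Let $C_1$ be a large absolute constant. Given $\alpha$, set
\begin{equation}\label{eq: td}
t:=\big\lceil C_1\alpha^{-2}\log(KV_r)\big\rceil, \qquad
d_0:=C_1\alpha^{-4}\big(1+\sqrt{K/t}\big)\log K,
\end{equation}
and let $d$ be the smallest power of two with $d \ge d_0$. In this section $\phi_1,\ldots,\phi_t$ and $\psi_1,\ldots,\psi_t$ are independent copies of an $\alpha$-enriching map into $\R^d$, and
$$
u(x):=t^{-1/2}\big(\phi_1(x),\ldots,\phi_t(x)\big), \qquad a_l(x):=\ip{u(x)}{u(\xi_l)}.
$$
Our first bound holds for all points of the cube and needs no union bound over them.

\begin{lemma}[Total crosstalk]\label{lem: crosstalk}
With probability at least $0.9$,
$$
\sum_{l=1}^K a_l(x)^2 \le \frac{\alpha^4d}{256} \quad \text{for all } x\in\{0,1\}^n.
$$
\end{lemma}

\begin{proof}
Let $G_i$ be the Gram matrix of $\phi_i(\xi_1),\ldots,\phi_i(\xi_K)$. The Gram matrix of the vectors $u(\xi_l)$ is $t^{-1}\sum_iG_i$. Since $u(x)$ is a unit vector, it is enough to bound the norm of this matrix.

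\smallskip\noindent
\emph{Step 1. Individual terms.} The $d\times d$ matrix $H_i:=\sum_l\phi_i(\xi_l)\phi_i(\xi_l)^\tran$ has trace $K$ and the same norm as $G_i$. By \eqref{eq: E3},
$$
\E\Big\|H_i-\frac Kd\,\mathrm{Id}\Big\|_F^2
=\sum_{k,l}\E\ip{\phi_i(\xi_k)}{\phi_i(\xi_l)}^2-\frac{K^2}{d} \le 2K.
$$
Sum over $i$ and apply Markov's inequality. Since $d \ge \sqrt{K/t}$, with probability at least $0.95$ we have
\begin{equation}\label{eq: load}
\max_i\|G_i\| \le K/d+\sqrt{40tK} \le 8\sqrt{tK}=:R.
\end{equation}

\smallskip\noindent
\emph{Step 2. The sum.} The matrix Chernoff inequality \cite[Theorem~5.1.1]{Tro} states that independent positive semidefinite $K\times K$ matrices with $\|Y_i\| \le R$ satisfy
$$
\E\Big\|\sum_iY_i\Big\| \le (e-1)\Big\|\sum_i\E Y_i\Big\|+R\log K.
$$
Take $Y_i:=G_i\one\{\|G_i\| \le R\}$. Then $\E Y_i \preceq G$, so by \eqref{eq: G} the right side is at most $4t+R\log K$. Apply Markov's inequality again and intersect with the event \eqref{eq: load}. With probability at least $0.9$,
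$$
\Big\|\frac1t\sum_iG_i\Big\| \le \frac{20(4t+R\log K)}{t} \le 160\big(1+\sqrt{K/t}\big)\log K.
$$
This is at most $\alpha^4d/256$ if $C_1$ is large.
\end{proof}

\begin{theorem}[Perception]\label{thm: perception}
Fix at most $K$ label vectors $y\in\{-1,1\}^K$, and for each of them define the votes $Z_j$ by \eqref{eq: Hebb} and \eqref{eq: vote}. With probability at least $0.8$, the following holds for each of these vectors $y$, every $k$ and every cue $x$ of $\xi_k$:
$$
y_kZ_j(x)>0 \quad \text{for more than $t/2$ indices } j.
$$
\end{theorem}

\begin{proof}
\emph{Step 1. Fixing the input code.} There are at most $KV_r$ cues. For each cue $x$ and each $l$, the overlap $a_l(x)$ is an average of $t$ independent copies of the variable $X_l\in[-1,1]$ from Definition~\ref{def: enriching}. By Hoeffding's inequality,
\begin{equation}\label{eq: overlaps}
|a_l(x)-\E X_l| \le \alpha/4 \quad \text{for all cues $x$ and all } l,
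\end{equation}
except with probability $2K^2V_re^{-t\alpha^2/32} \le 0.05$. Fix $\phi_1,\ldots,\phi_t$ for which \eqref{eq: overlaps} and the conclusion of Lemma~\ref{lem: crosstalk} both hold. This happens with probability at least $0.85$.

\smallskip\noindent
\emph{Step 2. One vote.} Fix $y$, $k$ and a cue $x$ of $\xi_k$. Write $a_l=a_l(x)$ and $\kappa=\E X_k \ge \alpha$. By \eqref{eq: E1} and \eqref{eq: overlaps},
$$
\tfrac34\kappa \le a_k \le \tfrac54\kappa, \qquad |a_l| \le \tfrac12\kappa \quad (l\ne k).
$$
The vote $Z_j(x)=\sum_l y_la_l\ip{\psi_j(x)}{\psi_j(\xi_l)}$ is distributed as $\sum_l c_lX_l$ with $c_l=y_la_l$. Therefore \eqref{eq: E1} gives
$$
\E y_kZ_j(x) \ge \tfrac34\kappa\cdot\kappa-\tfrac12\kappa\cdot\tfrac14\kappa=\tfrac58\kappa^2,
$$
while \eqref{eq: E2} and Lemma~\ref{lem: crosstalk} give
$$
\Var Z_j(x) \le \frac{\alpha^4}{64}+\frac1{100}\Big(\frac54\kappa^2\Big)^2 \le \frac{\kappa^4}{32}.
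$$
By Chebyshev's inequality, $y_kZ_j(x) \le 0$ with probability at most $2/25<1/4$.

\smallskip\noindent
\emph{Step 3. The majority.} With $\phi_1,\ldots,\phi_t$ fixed, the $t$ votes are independent. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-t/8}$. The union bound over label vectors and cues gives a failure probability of at most $K^2V_re^{-t/8} \le 0.05$.
\end{proof}

\section{Correction}\label{s: correction}

Once the index is known, we can look up data about the pattern. The following kind of table is classical in threshold circuit complexity; see \cite{Lup}.

\begin{lemma}[Table]\label{lem: table}
For any strings $b_1,\ldots,b_K\in\{0,1\}^m$, a circuit of depth $3$ with $O(m+\sqrt{mK})$ gates maps the binary digits of $k-1$ to $b_k$. Each bit of each $b_k$ is one weight of the circuit, and the other parameters do not depend on the strings.
\end{lemma}

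\begin{proof}
Split the $\lceil\log_2K\rceil$ digits into two groups, which take $K_1$ and $K_2$ values, and write $k=(k_1,k_2)$ accordingly. Assign the zero string to unused indices. The first level computes the indicators $U_a=\one\{k_1=a\}$ and $U'_c=\one\{k_2=c\}$. For each $c$ and each $i \le m$, the second level computes
$$
\one\Big\{\sum_a (b_{(a,c)})_i\,U_a+U'_c>1\Big\}.
$$
The disjunction of these gates over $c$ is $(b_k)_i$. We used $K_1+(m+1)K_2+m$ gates. It remains to choose $K_2 \asymp \max(1,\sqrt{K/m})$.
\end{proof}

Our table will hold linear measurements of the patterns. Repairing a noisy string from stored measurements is the idea behind secure sketches \cite{DORS}. The decoder below is iterative hard thresholding \cite{BD} with rounding in place of truncation.

\begin{lemma}[Correction]\label{lem: correction}
There is a matrix $A\in\{-1,1\}^{m\times n}$ with $m \lesssim r\log(n+1)$ that has the following property. If $x,\xi\in\{0,1\}^n$ and $\dist(x,\xi) \le r$, then $O(\log\log(4r))$ rounds of the simultaneous substitution
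\begin{equation}\label{eq: iteration}
x_i \leftarrow \one\Big\{x_i+\frac1m\big(A^\tran(A\xi-Ax)\big)_i>\frac12\Big\}, \qquad i=1,\ldots,n,
\end{equation}
turn $x$ into $\xi$.
\end{lemma}

\begin{proof}
\emph{Step 1. The matrix.} Let $A$ have independent uniform signs, and put $B:=A^\tran A/m-\mathrm{Id}$. By \cite[Theorem~4.6.1]{Vbook}, for a fixed set $F$ of coordinates the principal submatrix $B_F$ satisfies
$$
\|B_F\| \le \max(\delta,\delta^2), \qquad \delta=C\big(\sqrt{|F|}+v\big)/\sqrt m,
$$
with probability at least $1-2e^{-v^2}$. For $s=1,\ldots,r$, take $v^2=5s\log(n+1)$ and a union bound over the at most $(n+1)^{2s}$ sets of size at most $2s$. If $m$ is a large multiple of $r\log(n+1)$, then with positive probability
\begin{equation}\label{eq: RIP}
\|B_F\|^2 \le \frac{s}{8r} \quad \text{whenever } 1 \le s \le r \text{ and } |F| \le 2s.
\end{equation}
Fix such a matrix $A$.

\smallskip\noindent
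\emph{Step 2. One round.} The vector that is rounded in \eqref{eq: iteration} equals $\xi+B(\xi-x)$. In particular, $x=\xi$ is left unchanged. Suppose $s:=\dist(x,\xi)\in[1,r]$. A coordinate can be wrong after the round only if the corresponding entry of $B(\xi-x)$ is at least $\frac12$ in magnitude. Take any $s' \le s$ wrong coordinates, and apply \eqref{eq: RIP} to their union with the support of $\xi-x$. This gives $s'/4 \le s^2/(8r)$, so $s' \le s^2/(2r)<s$.

Hence there are fewer than $s$ wrong coordinates, and the bound applies to all of them together. In other words, the ratio $\dist(x,\xi)/(2r)$ is replaced by at most its square. It starts at most $\frac12$, so the distance is zero after $j$ rounds as soon as $2^{2^j}>2r$.
\end{proof}

\section{Assembly}\label{s: assembly}

\subsection{From circuits to Hopfield networks}

Simulations of circuits by symmetric networks are well known \cite{SO}. We need one that overwrites its own input, works for all orders of updates, and keeps the weights polynomial at any depth. We borrow the two-rail encoding used in asynchronous circuit design.

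\begin{lemma}[Symmetrization]\label{lem: symmetrization}
Let a circuit with $S$ nodes and depth $L$ compute $F:\{0,1\}^n\to\{0,1\}^n$ at $n$ distinct output gates. Let $M \ge 1$ be an integer such that $\sum_f|w_{gf}|+|\tau_g| \le M$ for all gates $g$. Then there is a Hopfield network with $n+2S+1$ neurons which, run on any $x$, reaches a fixed point within $L+3$ sweeps. This fixed point depends only on $F(x)$ and has visible part $F(x)$.

The weights and thresholds of the network are integers of magnitude $O(S^3M)$. For fixed $M$ and a fixed arrangement of nodes, they are affine functions of the parameters of the circuit.
\end{lemma}

\begin{proof}
\emph{Step 1. The network.} Represent each node $g$ by two hidden neurons $g^0$ and $g^1$, its \emph{rails}. For a gate $g$, let $n_g$ be the number of nodes at lower levels. For each such node $f$ and all $a,b\in\{0,1\}$, set
$$
W(f^a,g^b):=6\big(2M+(2b-1)\,a\,w_{gf}\big), \qquad
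\theta(g^b):=6\big(2Mn_g+(2b-1)(\tau_g+\tfrac12)\big).
$$
All these weights lie in $[6M,18M]$. Rail $b$ of an input node has threshold $b-\frac12$. The $i$th visible neuron has threshold $0$. It is joined with weight $2b-1$ to rail $b$ of the $i$th input, and with weight $2(2b-1)$ to rail $b$ of the $i$th output.

With the weights defined so far, the excess of any rail in any state has magnitude less than $R:=60SM$. Put $\Lambda:=4SR$, and join the two rails of each node with weight $-(\Lambda+R)$. Finally, add a \emph{stop neuron} with threshold $\Lambda(n-\frac12)$. Join it with weight $\Lambda$ to the output rails and with weight $-R$ to all other rails. The remaining weights are zero. Doubling all parameters makes them integers and does not change the dynamics.

\smallskip\noindent
\emph{Step 2. Before the stop neuron fires.} Call a node \emph{decided} if one of its rails is on. We claim that the following statements hold as long as the stop neuron is off.
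\begin{enumerate}[(i)]
\item A rail $g^b$ is on only if node $g$ has value $b$ on input $x$, and once on it stays on.
\item If a node is decided, so are all nodes at lower levels.
\item The $i$th visible neuron equals $x_i$ unless the $i$th output is decided.
\end{enumerate}
They hold initially. We check that each update preserves them.

Consider a rail $g^b$ of an undecided gate. By (ii), it receives nothing from higher levels. The visible neurons contribute at most $2$ in magnitude. If some lower node is undecided, the rest of the excess is at most $6(-2M+M+\frac12) \le -3$. If all lower nodes are decided, the rest of the excess equals
$$
6(2b-1)\Big(\sum_fw_{gf}f-\tau_g-\frac12\Big),
$$
which is at least $3$ for the correct $b$ and at most $-3$ for the other. So the rail turns on exactly when all lower nodes are decided and $b$ is correct. Similarly, rail $b$ of an undecided input has excess $(2b-1)(x_i-\frac12)$, and it turns on exactly when $b=x_i$.

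Now consider a decided node. Its inactive rail is kept off by the weight $-(\Lambda+R)$. The active rail of a gate stays on, because its input from lower levels is unchanged, its input from higher levels is nonnegative, and the visible contribution is at least $-2$. The active rail of the $i$th input could lose its support only if the $i$th visible neuron has changed. By (iii), the $i$th output is then decided, and it contributes at least $6M$ to this rail. So the rail stays on.

Finally, all inputs are decided during the first sweep, before any visible neuron is updated. After that, an update of the $i$th visible neuron gives $x_i$ if the $i$th output is undecided, and $F(x)_i$ if it is decided. The claim is proved.

\smallskip\noindent
\emph{Step 3. Stopping.} While some output is undecided, the excess of the stop neuron is at most $-\Lambda/2$. By Step 2, every sweep in this period completes another level. So all outputs are decided after $L+1$ sweeps. From then on the excess of the stop neuron is at least $\Lambda/2-SR>0$, and it fires by the end of sweep $L+2$.

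Once it has fired, the active output rails have excess greater than $\Lambda-R>0$, and the inactive ones have excess less than $\Lambda-(\Lambda+R)+R=0$. So the output rails and the stop neuron never change again. All other rails have negative excess, and the visible neurons follow the outputs. After one more sweep the visible state is $F(x)$, and the only active hidden neurons are the stop neuron and the output rails that spell $F(x)$. This state is fixed.
\end{proof}

\subsection{Separated patterns}

Write $\lambda:=\log(nK)$. Since $\log(KV_r) \lesssim r\lambda$, the choice \eqref{eq: td} gives
\begin{equation}\label{eq: size}
t \lesssim \alpha^{-2}r\lambda, \qquad
td \lesssim \alpha^{-4}\big(t+\sqrt{tK}\big)\lambda \lesssim \alpha^{-6}\big(r+\sqrt{rK}\big)\lambda^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Take $\alpha=\frac12$. Then $8 \le d \lesssim K$, so \eqref{eq: separation} with large $C$ implies the hypothesis of Proposition~\ref{prop: sparse}. Draw $2t$ copies of the map \eqref{eq: sparse}. Apply Theorem~\ref{thm: perception} to the $\lceil\log_2K\rceil$ label vectors given by the binary digits of $k-1$, with $y_k=1$ for the digit $1$ and $y_k=-1$ for the digit $0$. By Markov's inequality, the $2t$ sampled sets have total size $O(tn/r)=O(n\lambda)$ with probability at least $0.95$. Both conclusions hold with probability at least $3/4$. On this event we build a circuit that maps every cue to its pattern.

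\smallskip\noindent
\emph{Step 1. Enrichment.} The parity of $m$ bits takes $m+1$ gates and two levels. Indeed, it is the alternating sum of the indicators that at least $1,2,\ldots,m$ of the bits equal one. Each copy of \eqref{eq: sparse} is determined by $1+\log_2d$ parities of subsets of its set $I$. So all parities together take $O(n\lambda^2)$ gates. The next level has $4td$ conjunctions, which compute the indicators of the events $\phi_i(x)=\pm e_a$ and $\psi_j(x)=\pm e_a$. Each coordinate of $\sqrt t\,u(x)$ is a difference of two of these indicators.

\smallskip\noindent
\emph{Step 2. Perception.} Fix a digit, and put $z_{ja}:=t\,(J_ju(x))_a$. This is an integer combination of the indicators from Step 1, and $|z_{ja}| \le Kt$. For each $j$, $a$ and each sign $\omega=\pm1$, introduce the gate
$$
\one\Big\{\omega z_{ja}+Kt\cdot\one\{\psi_j(x)=\omega e_a\}>Kt\Big\}.
$$
The two signs play the role of the mirror perceptron in \cite{V}. Among the $2d$ gates with a given $j$, exactly one fires if $Z_j(x)>0$, and none fires otherwise. One more gate tests whether more than $t/2$ of all these gates fire. By Theorem~\ref{thm: perception}, it returns the correct digit on every cue. All digits together take two levels and $O(td\lambda)$ gates.

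\smallskip\noindent
\emph{Step 3. Correction.} Let $A$ be the matrix from Lemma~\ref{lem: correction}. Let $b_k$ list the binary digits of the numbers $(A\xi_k)_i+n\in[0,2n]$, so that $b_k$ has $O(r\lambda^2)$ bits. By Lemma~\ref{lem: table}, three levels and $O(r\lambda^2+\sqrt{rK}\lambda)$ gates produce $b_k$ from the index. After clearing denominators, a round of \eqref{eq: iteration} is a level of $n$ gates that read $b_k$ and the previous iterate. After $O(\log\log(4r))$ such levels we obtain $\xi_k$.

Alternatively, take $b_k=\xi_k$ and omit the iteration. The table then has $O(n+\sqrt{nK})$ gates, and the whole circuit has bounded depth.

\smallskip\noindent
\emph{Step 4. Conclusion.} By \eqref{eq: size} and $r \le n$, the circuit has $O\big((n+\sqrt{rK})\lambda^3\big)$ nodes, with $\sqrt{nK}$ in place of $\sqrt{rK}$ in the alternative version. Lemma~\ref{lem: symmetrization} turns it into the required Hopfield network.

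It remains to justify the remarks after the theorem. The parameters of the circuit are bounded by a fixed polynomial in $nK$, so $M$ can be chosen in advance. The only parameters that depend on the patterns come from the sums \eqref{eq: Hebb} and from the table. Both are sums over $k$ of terms determined by $k$, $\xi_k$ and the initial draw. The affine map in Lemma~\ref{lem: symmetrization} preserves this form.
\end{proof}

\subsection{Large radius}

\begin{proof}[Proof of Theorem~\ref{thm: large}]
In case (b), the implicit constants may depend on $\e$. Take the map and the number $\alpha$ from Proposition~\ref{prop: dense}, and apply Theorem~\ref{thm: perception} to the digits of the index as before. By \eqref{eq: size}, $td \lesssim Q(r+\sqrt{rK})\lambda^2$. In both cases $Q \le K^4$, so $\log(Ktd) \lesssim \lambda$. Only the computation of the votes has to change.

Suppose an integer affine combination $z$ of nodes takes values in $[0,2^p)$. Its binary digits $\beta_{p-1},\ldots,\beta_0$ are computed by $p$ gates in $p$ levels, since
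$$
\beta_i=\one\Big\{z-\sum_{i'>i}2^{i'}\beta_{i'}>2^i-1\Big\}.
$$
A parity is the last digit of a sum. Hence the $2td$ parities in the maps $\phi_i$ and $\psi_j$ take $O(td\lambda)$ gates and $O(\lambda)$ levels.

Fix a digit of the index, and put $z_{ja}:=td^{3/2}(J_ju(x))_a$. This is an integer affine combination of the parity bits of $\phi_1(x),\ldots,\phi_t(x)$, and $|z_{ja}| \le Ktd$. If $\pi_{ja}$ denotes the $a$th parity bit of $\psi_j(x)$, then
\begin{equation}\label{eq: dense vote}
td^2Z_j(x)=\sum_{a=1}^d(1-2\pi_{ja})\,z_{ja}.
\end{equation}
Compute the $O(\lambda)$ binary digits of each $z_{ja}+Ktd$, and the conjunction of each of them with $\pi_{ja}$. The right side of \eqref{eq: dense vote} is an integer affine combination of these nodes and the bits $\pi_{ja}$. So one gate computes $\one\{Z_j(x)>0\}$, and one further gate takes the majority over $j$.

All digits of the index are thus found with $O(td\lambda^2)$ gates in $O(\lambda)$ levels. We finish with the table, the iteration \eqref{eq: iteration} and Lemma~\ref{lem: symmetrization}, as in the previous proof. The network has $O\big(Q(n+\sqrt{rK})\lambda^4\big)$ neurons and stops in $O(\lambda)$ sweeps.
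\end{proof}

\section{The lower bound}\label{s: lower}

We use a standard count of threshold dichotomies. To make it apply, we draw the cues before the patterns.

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
\emph{Step 1. Drawing the cues.} Let $x_1,\ldots,x_K$ be independent and uniform on the cube. Given these points, choose each $\xi_k$ independently and uniformly from the ball of radius $r$ around $x_k$. By symmetry, the patterns are independent and uniform on the cube, as required.

Condition on $x_1,\ldots,x_K$ and fix one order of updates. The tuple of patterns is now uniform on a set of $V_r^K \ge 2^{rK}$ tuples. A network that stores the patterns must return $\xi_k$ on $x_k$ for every $k$. So it is enough to count the tuples of outputs that networks on the given graph can produce from $x_1,\ldots,x_K$.

\smallskip\noindent
\emph{Step 2. Counting.} Follow the $K$ runs simultaneously, one update at a time. Suppose their history is given, and the next neuron to be updated has degree $D$. Its $K$ new states are the values of an affine threshold function at $K$ given points of $\R^D$. Such functions have VC dimension $D+1$. By the Sauer--Shelah lemma, the history has at most $(K+1)^{D+1}$ continuations.

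The numbers $D+1$ sum to $2E+N$ over all neurons. Hence $T$ sweeps produce at most $(K+1)^{T(2E+N)}$ histories, and at most that many tuples of outputs. This proves the first bound. For the second, there are only $(2M+1)^{E+N}$ networks, and each determines at most one tuple of final states.
\end{proof}

\end{document}
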